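\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\overline{B}}

\begin{document}

\title{Forecast-Hedging and the Calibration of Rare Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibration scores divide by the number of periods, and so they overlook forecasts that are seldom made. We require the average error to vanish in every bin whose weight grows without bound, however slowly, simultaneously for all bins of a given smoothness. We strengthen the calibration theorem of Foster and Hart (2021) to this form, with error bounds that depend on the weight of the bin and not on time. For $m$-dimensional forecasts, one deterministic procedure handles all bins of smoothness greater than $m$, and for $m\geq 2$ no deterministic procedure handles any smoothness less than $m$. Arbitrarily small randomizations lower the threshold, in every dimension, to the modulus of continuity $1/\ln(1/d)$, which is sharp as well. For binary events, an explicit deterministic procedure handles the borderline Lipschitz bins up to any prescribed error.
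\end{abstract}

\section{Introduction}

A forecaster in a desert town announces on almost every day that rain is unlikely. Once in a long while she puts the chance of rain at about $70\%$. If those days become rare enough, it may stay dry on every one of them and her calibration score will still tend to zero.

This applies to the classic calibration of Foster and Vohra (1998), and also to its smoothed versions (Kakade and Foster 2004, Foster and Hart 2018), which pool nearby forecasts. Foster and Hart (2021) obtain all these notions by one method, \emph{forecast-hedging}. Their main result (Theorem 11 there) gives a deterministic procedure that is continuously calibrated, and stochastic and almost deterministic procedures that are classically $\varepsilon$-calibrated. In each case the total error of a bin of forecasts is compared with the number of periods $t$.

The known convergence rates are measured on the same scale. For binary events, the total error of all Lipschitz bins can be kept of order $\sqrt t$ (Vovk 2007; see also Arunachaleswaran et al.\ 2025), and Ji and Gu (2026) have shown that this order is optimal. As Vovk points out, such a bound calibrates the bins whose weight is much larger than $\sqrt t$.

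The criterion of Dawid (1982) asks for more: the average error should vanish whenever the weight tends to infinity. It can be met for countably many checking rules listed in advance, or for almost all rules under a given distribution (Lehrer 2001; Sandroni, Smorodinsky, and Vohra 2003). For finite lists there are bounds in terms of each rule's own frequency (Noarov et al.\ 2025). However, the criterion does not pass from a dense set of bins to its closure, because the error of the approximation may swamp the weight of a rare bin.

In this paper we ask how smooth the bins must be for the criterion to hold for \emph{all of them at once}, including bins chosen after seeing the record. We call this \emph{binwise calibration}. Let $m$ be the dimension of the forecasts and $n$ the weight that a bin has accumulated.
\begin{itemize}
\item One deterministic procedure guarantees an average error of order $\sqrt{\ln\ln n/n}$, at all times, in all bins of H\"older smoothness $\alpha>m$ (Theorem \ref{th:main}(D)). For $m\geq2$ and $\alpha<m$, no deterministic procedure is binwise calibrated (Theorem \ref{th:lower}(D)).
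\item Stochastic procedures, even almost deterministic ones, guarantee an error of order $n^{-1/(m+2)}\ln n$ in all bins with modulus of continuity $1/\ln(e/d)$ (Theorem \ref{th:main}(S) and (AD)). For a modulus of larger order, no procedure is binwise calibrated (Theorem \ref{th:lower}(S)).
\item For binary events, a simple deterministic procedure guarantees an error of at most $\varepsilon+O(1/n)$ in all Lipschitz bins, for any given $\varepsilon>0$ (Theorem \ref{th:binary}). The weight that such a bin needs in order to be $2\varepsilon$-accurate thus falls from order $\sqrt t$ to a constant.
\end{itemize}

Several ingredients are borrowed. The ``outgoing'' theorems are from Foster and Hart (2021). Applying them to a gambler's capital is the defensive forecasting of Vovk, Takemura, and Shafer (2005). Our decomposition of bins is a one-sided chaining, akin to bracketing (Ossiander 1987); for relative errors under independent sampling, see Gin\'e and Koltchinskii (2006). The growing grid of Section \ref{s:grid} follows the zooming rule of Kleinberg, Slivkins, and Upfal (2008), and Huang et al.\ (2026) use adaptive grids to obtain instance-dependent calibration rates. The binary procedure builds on the tracking forecasts of Mannor, Shamma, and Arslan (2007).

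\subsection{Binwise Calibration: A Simple Illustration}

Suppose that it rains exactly when the forecast is below $1/2$, and that the forecasts are $c_t=1/2+(-1)^t/(2t)$. Every Lipschitz bin then has a total error of $O(\ln t)$, which is far better than $\sqrt t$. Now take the bin that gives the forecast $c$ the weight $[1/2-c]_+$. Its total weight tends to infinity, all its forecasts are below $50\%$, and it rains on all its days. To avoid this, the forecaster must keep $\sum_t[1/2-c_t]_+$ finite.

How can uncountably many such requirements be met together? Hedging against a list of $e^H$ bins keeps the total error of each of them below roughly $\lambda n+H/\lambda$, for every $\lambda\in(0,1]$. This bound is affine in $n$, and so it can be added up over \emph{nonnegative} combinations of bins. We therefore cut every smooth bin into nonnegative layers. The $j$th layer has height about $2^{-j}$ and comes from a list with $H\approx2^{jm/\alpha}$. The total error of the bin is then at most about
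\[
\lambda n+\frac1\lambda\sum_j2^{-j}\,2^{jm/\alpha},
\]
and the series converges exactly when $\alpha>m$.

\subsection{The Organization of the Paper}

Section \ref{s:setup} defines binwise calibration and Section \ref{s:tools} collects the hedging tools. The main theorem is proved in Section \ref{s:procedures}, the binary procedure is analyzed in Section \ref{s:binary}, and the impossibility results are in Section \ref{s:lower}. Section \ref{s:universes} compares the two thresholds and lists the cases that remain open.

\section{The Calibration Setup}\label{s:setup}

The set of \emph{forecasts} is a nonempty compact convex set $C\subset\R^m$, scaled so that its diameter is at most $1$. The set of \emph{actions} is a nonempty $A\subseteq C$. In period $t$ a \emph{procedure} chooses, on the basis of the history, either a forecast $c_t\in C$ (it is then \emph{deterministic}) or a distribution from which $c_t$ is drawn. It is \emph{$\rho$-almost deterministic} if each of these distributions is supported in a closed ball of radius $\rho$. An \emph{action sequence} may be adaptive: $a_t\in A$ may depend on the history and on the procedure, but not on the current random draw. Against a deterministic procedure it may therefore depend on $c_t$.

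Open and closed Euclidean balls are denoted by $B(x;r)$ and $\cB(x;r)$. By comparing volumes, a subset of $C$ whose points are at least $\delta$ apart, where $0<\delta\leq1$, has at most $(3/\delta)^m$ elements. The letter $\kappa$ stands for constants that may change from line to line and depend only on $m$ and, where they appear, on $\alpha$ and $\rho$.

\subsection{Binwise Calibration}

A \emph{bin} is a function $w:C\to[0,1]$. Its \emph{weight}, \emph{gap}, and \emph{error} at time $t$ are
\[
n_t(w):=\sum_{s=1}^tw(c_s),\qquad G_t(w):=\sum_{s=1}^tw(c_s)(a_s-c_s),\qquad e_t(w):=\frac{G_t(w)}{n_t(w)},
\]
with $0/0:=0$. Write $\one_x$ for the indicator of the point $x$, and $n_t(x)$ for $n_t(\one_x)$. The \emph{classic score within $w$} is
\[
K_t(w):=\frac1{n_t(w)}\sum_{x\in C}w(x)\|G_t(\one_x)\|.
\]
Thus $\|e_t(w)\|\leq K_t(w)\leq1$, and the constant bin $\one$ gives the classic calibration score $K_t$. A procedure is \emph{$\varepsilon$-calibrated} if $\limsup_t\sup\mathbb E[K_t]\leq\varepsilon$, where the supremum is over action sequences. A deterministic procedure is \emph{continuously calibrated} if and only if $G_t(w)/t\to0$, uniformly over action sequences, for every continuous bin $w$ (Foster and Hart 2021, Proposition 2).

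Say that a bin $w$ \emph{fails} along a play if $n_t(w)\to\infty$ and $e_t(w)\not\to0$. A procedure is \emph{binwise calibrated on} a class of bins $W$ if, for every action sequence, almost surely no bin in $W$ fails. The exceptional null set may not depend on the bin. Multiplying a bin by a positive constant does not affect whether it fails.

\subsection{Smooth Bins and Their Layers}

Let $\alpha=k+\theta$, with $k\geq0$ an integer and $0<\theta\leq1$. The class $W^\alpha$ consists of the bins that extend to a function on $\R^m$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, and whose partial derivatives of order $k$ are $\theta$-H\"older with constant $1$. In particular, $W^1$ is the class of $1$-Lipschitz bins.

A \emph{modulus} is a continuous nondecreasing $\omega:[0,1]\to[0,1]$ such that $\omega(0)=0$ and $\omega(d)/d$ is nonincreasing. We put $\omega(d):=\omega(1)$ for $d>1$; a modulus is subadditive. The class $W_\omega$ consists of the bins with $|w(x)-w(y)|\leq\omega(\|x-y\|)$. For $\omega(d)=1/\ln(e/d)$ we denote it by $W_{\log}$. It contains a positive multiple of every H\"older continuous bin.

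For a nonempty class $W$ that is totally bounded in the supremum norm, let $H_j(W)$ be the logarithm of the size of a smallest $2^{-j}$-net in $W$. The theorem of Kolmogorov and Tikhomirov (1959) gives
\begin{equation}\label{eq:KT}
H_j(W^\alpha)\leq\kappa\,2^{jm/\alpha}.
\end{equation}

\begin{lemma}\label{l:layers}
Let $W$ be a nonempty totally bounded class of continuous bins. There are finite sets $V_1,V_2,\dots$ of continuous bins, with $\ln|V_j|\leq H_1(W)+\dots+H_j(W)$, such that for every $w\in W$ there are $v_j\in V_j$ with
\[
0\leq w-\sum_{j=1}^J2^{2-j}v_j\leq2^{1-J}\qquad\text{for all }J\geq0.
\]
\end{lemma}

\begin{proof}
Fix a smallest $2^{-j}$-net for each $j$, and let $w_j$ be an element of it within $2^{-j}$ of $w$. Put $u_0:=0$ and $u_j:=\max\{u_{j-1},\,w_j-2^{-j}\}$. Then $u_{j-1}\leq u_j\leq w$ and $w-u_j\leq2^{1-j}$. Hence $v_j:=2^{j-2}(u_j-u_{j-1})$ is a continuous bin, and the sum in the statement equals $u_J$. Let $V_j$ be the set of all the $v_j$ obtained as $w$ ranges over $W$. The bound on $|V_j|$ holds because $v_j$ is determined by $w_1,\dots,w_j$.
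\end{proof}

\section{Forecast-Hedging Tools}\label{s:tools}

\subsection{Outgoing Fixed Point and Outgoing Minimax}

The first tool is Theorem 4 of Foster and Hart (2021), which goes back to Hartman and Stampacchia (1966).

\begin{theorem}[Outgoing Fixed Point]\label{th:fp}
For every continuous $f:C\to\R^m$ there is $z\in C$ with $f(z)\cdot(x-z)\leq0$ for all $x\in C$.
\end{theorem}

The second tool is a version of their Theorems 5 and 7 in which each grid point has its own radius. The arguments are theirs.

\begin{lemma}\label{l:mm}
Let $D\subset C$ be finite, let $0<r(y)\leq\rho$ for $y\in D$, and suppose that the balls $B(y;r(y))$ cover $C$. For every $f:D\to\R^m$ there is a distribution $\eta$ on $D$ with
\[
\mathbb E_{y\sim\eta}\big[f(y)\cdot(x-y)-r(y)\|f(y)\|\big]\leq0\qquad\text{for all }x\in C.
\]
Moreover, $\eta$ may be taken to be supported in a ball of radius $\rho$.
\end{lemma}

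\begin{proof}
The bracket is affine in $x$, and for every $x\in C$ it is nonpositive at any $y$ whose ball contains $x$. The minimax theorem gives $\eta$.

For the last statement, let $\eta_z(y)$ be proportional to $[r(y)-\|z-y\|]_+$, and let $z$ be given by Theorem \ref{th:fp} for the continuous map $z\mapsto\mathbb E_{y\sim\eta_z}[f(y)]$. Under $\eta_z$ we have $\mathbb E[f(y)\cdot(x-z)]\leq0$. On its support we have $\|z-y\|<r(y)\leq\rho$, and so $f(y)\cdot(z-y)\leq r(y)\|f(y)\|$. Add the two inequalities.
\end{proof}

As in Foster and Hart (2021), a procedure is of \emph{type FP} or of \emph{type MM} according to whether it solves a fixed point problem or a minimax problem in each period.

\subsection{The Account of a Bin}

We will hedge multiplicative scores. Let $U$ consist of the $m$ coordinate vectors and their negatives, and let $b_1,b_2,\ldots\in[0,1]$ be \emph{allowances}, which may depend on the play. The \emph{account} of a bin $v$ is
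\[
M_t(v):=\sum_{k\geq2}\sum_{u\in U}\frac{P_t^{k,u}}{2mk(k-1)},\qquad
P_t^{k,u}:=\prod_{s=1}^t\Big(1+2^{-k}v(c_s)\big(u\cdot(a_s-c_s)-b_s\big)\Big).
\]
Every factor lies in $[1/2,3/2]$, and $M_0(v)=1$. Put
\[
F_t(v):=\sum_{k\geq2}\sum_{u\in U}\frac{2^{-k}P_t^{k,u}}{2mk(k-1)}\,u.
\]
Then $\|F_t(v)\|\leq2^t$. Expanding the last factor of each product and using the triangle inequality gives
\begin{equation}\label{eq:increment}
M_t(v)-M_{t-1}(v)\leq v(c_t)\big[F_{t-1}(v)\cdot(a_t-c_t)-b_t\|F_{t-1}(v)\|\big].
\end{equation}

\begin{lemma}\label{l:account}
If $M_t(v)\leq e^H$ with $H\geq0$, then for every $\lambda\in(0,1]$
\[
\|G_t(v)\|\leq\kappa\left(\sum_{s=1}^tv(c_s)b_s+\lambda n_t(v)+\frac{H+\ln\ln(16/\lambda)}{\lambda}\right).
\]
\end{lemma}

\begin{proof}
Take $k$ with $\lambda/8<2^{-k}\leq\lambda/4$. For each $u\in U$ we have $P_t^{k,u}\leq2mk^2e^H$. Since $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$, and $v^2\leq v$, taking logarithms yields
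\[
u\cdot G_t(v)\leq\sum_{s=1}^tv(c_s)b_s+4\cdot2^{-k}n_t(v)+2^k\big(H+\ln(2mk^2)\big).
\]
Finally, $\|G_t(v)\|\leq\sqrt m\max_{u\in U}u\cdot G_t(v)$ and $\ln(2mk^2)\leq\kappa\ln\ln(16/\lambda)$.
\end{proof}

\section{Binwise Calibrated Procedures}\label{s:procedures}

Both constructions keep a weighted sum of accounts from growing. The deterministic one holds an account for every layer, and the stochastic one holds an account for every point of a growing grid.

\subsection{Hedging the Layers}

For a class $W$ as in Lemma \ref{l:layers} put
\[
E_t(W):=1+\inf_{J\geq0}\left(\sum_{j=1}^J2^{-j}H_j(W)+2^{-J}t\right).
\]
This is bounded in $t$ whenever $\sum_j2^{-j}H_j(W)<\infty$.

\begin{proposition}\label{p:det}
Let $W_1,W_2,\dots$ be nonempty totally bounded classes of continuous bins. There is a deterministic procedure of type FP such that, for every action sequence, every $i$ and $t$, and every $w\in W_i$ with $n:=n_t(w)\geq3$,
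\[
\|e_t(w)\|\leq\kappa\sqrt{\frac{i+E_t(W_i)+\ln\ln n}{n}}.
\]
\end{proposition}

\begin{proof}
Let $V_{i1},V_{i2},\dots$ be the sets that Lemma \ref{l:layers} gives for $W_i$, and put $\pi_{ij}:=2^{-i-j}/|V_{ij}|$. With all allowances equal to $0$, define
\[
S_t:=\sum_{i,j}\pi_{ij}\sum_{v\in V_{ij}}M_t(v),\qquad
\varphi_t(c):=\sum_{i,j}\pi_{ij}\sum_{v\in V_{ij}}v(c)F_t(v).
\]
The second series converges uniformly, and so $\varphi_t$ is continuous. Let $c_t$ be the point given by Theorem \ref{th:fp} for $\varphi_{t-1}$. By (\ref{eq:increment}),
\[
S_t-S_{t-1}\leq\varphi_{t-1}(c_t)\cdot(a_t-c_t)\leq0
\]
whatever $a_t$ is. Thus $S_t\leq S_0=1$. Every $v\in V_{ij}$ therefore has $M_t(v)\leq1/\pi_{ij}$, and Lemma \ref{l:account} applies to it with $H=i+j+\sum_{l\leq j}H_l(W_i)$.

Let $v_1,v_2,\dots$ be the layers of $w\in W_i$. Multiply the bound for $v_j$ by $2^{2-j}$ and add over $j\leq J$, using the same $\lambda$ throughout. We have
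\[
\sum_{j\leq J}2^{2-j}n_t(v_j)\leq n\qquad\text{and}\qquad
\sum_{j\leq J}2^{2-j}\sum_{l\leq j}H_l(W_i)\leq8\sum_{l\leq J}2^{-l}H_l(W_i).
\]
The remainder of $w$ has a gap of norm at most $2^{1-J}t$. Taking the infimum over $J$ gives
\[
\|G_t(w)\|\leq\kappa\left(\lambda n+\frac{i+E_t(W_i)+\ln\ln(16/\lambda)}{\lambda}\right)\qquad\text{for all }\lambda\in(0,1].
\]
If the square root in the statement exceeds $1$ there is nothing to prove. Otherwise take it as $\lambda$. Then $\lambda\geq n^{-1/2}$, so that $\ln\ln(16/\lambda)\leq2+\ln\ln n$, and the result follows.
\end{proof}

\subsection{Hedging on a Growing Grid}\label{s:grid}

The class $W_{\log}$ is far too large for Proposition \ref{p:det}. Randomization lets us control instead where new forecasts appear. A new point will be introduced close to an old one only after the old one has been used many times.

\begin{proposition}\label{p:grid}
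Let $0<\rho\leq1$. There are a procedure of type MM and a $\rho$-almost deterministic procedure of type FP with the following property. For every action sequence and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:stoch}
K_t(w)\leq\kappa\ln(e/\beta)\,\frac{\ln n_t(w)}{n_t(w)^{1/(m+2)}}
\end{equation}
simultaneously for all $t$ and all $w\in W_{\log}$ with $n_t(w)\geq3$.
\end{proposition}

\begin{proof}
The forecasts are taken from a finite set $D$, which is initially empty. When a point $y$ is added to $D$, let $d(y)$ be the smaller of $\rho$ and the distance from $y$ to the points already in $D$. Put
\[
L(y):=\ln\frac e{d(y)}\geq1,\qquad r_t(y):=\min\left\{\rho,\sqrt{L(y)/n_t(y)}\right\},
\]
with $r_t(y):=\rho$ when $n_t(y)=0$. At the start of period $t$, as long as the balls $B(y;r_{t-1}(y))$, $y\in D$, do not cover $C$, add an uncovered point to $D$. This ends, because the points added in one period are at least $\rho$ apart. Then draw $c_t$ from the distribution that Lemma \ref{l:mm} gives for these radii and for
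\[
f(y):=d(y)^{m+1}F_{t-1}(\one_y),
\]
and set the allowance to $b_t:=r_{t-1}(c_t)$. The two parts of that lemma give the two procedures.

\medskip
$\bullet$ \emph{Claim (i).} With probability at least $1-\beta$, for all $t$, $y\in D$, and $\delta\in(0,1]$,
\[
\|G_t(\one_y)\|\leq\kappa\Lambda\left(\delta n_t(y)+\frac{L(y)}\delta\right),\qquad\text{where }\Lambda:=\ln\frac e\beta+\ln\ln\frac{16}\delta.
\]

\emph{Proof.} The points with $2^{-k-1}<d(y)\leq2^{-k}$ are at least $2^{-k-1}$ apart, and so there are at most $(6\cdot2^k)^m$ of them. Hence $\sum_{y\in D}d(y)^{m+1}\leq\kappa_0:=2\cdot6^m$. It follows that
\[
S_t:=\kappa_0+\sum_{y\in D}d(y)^{m+1}\big(M_t(\one_y)-1\big)\geq\sum_{y\in D}d(y)^{m+1}M_t(\one_y).
\]
Adding a point does not change $S_t$, since its account equals $1$. By (\ref{eq:increment}) and Lemma \ref{l:mm}, $S_t$ is a nonnegative supermartingale with $S_0=\kappa_0$. Ville's maximal inequality gives $\sup_tS_t\leq\kappa_0/\beta$ with probability at least $1-\beta$.

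On this event Lemma \ref{l:account} applies to $\one_y$ with $H=\ln(\kappa_0/\beta)+(m+1)L(y)$ and $\lambda=\delta$. If $y$ has been used $N\geq1$ times, its allowances add up to at most
\[
1+\sum_{k=1}^{N-1}\sqrt{L(y)/k}\leq3\sqrt{L(y)N}\leq3\big(\delta N+L(y)/\delta\big).
\]
This proves the claim.

\medskip
$\bullet$ \emph{Claim (ii).} Given $t$ and $\delta\in(0,1]$, call $y\in D$ \emph{young} if $n_t(y)<L(y)/\delta^2$. There are at most $\kappa\delta^{-m}$ young points.

\emph{Proof.} The radius of a young point has always been at least $\min\{\rho,\delta\}\geq\rho\delta$. Of two young points, the later one was not covered by the earlier one when it was added. They are thus at least $\rho\delta$ apart.

\medskip
$\bullet$ \emph{Claim (iii).} If $w\in W_{\log}$ and $n:=n_t(w)\geq3$, then $w(y)L(y)\leq\kappa\ln n$ for every $y$ that is in $D$ in period $t$.

\emph{Proof.} Put $d:=d(y)$. If $d\geq\min\{\rho,1/n\}$ then $L(y)\leq\ln(en/\rho)$. Otherwise $d=\|y-y'\|$ for an earlier point $y'$. When $y$ was added, the radius of $y'$ was at most $d<\rho$, and so $n_t(y')\geq1/d^2$. Since $w(y')n_t(y')\leq n$, we get $w(y')\leq nd^2\leq d$. Therefore $w(y)\leq d+1/L(y)$, and $w(y)L(y)\leq d\ln(e/d)+1\leq2$.

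\medskip
The bound in Claim (i) is at most $2\kappa\Lambda L(y)/\delta$ for young points, and at most $2\kappa\Lambda\delta n_t(y)$ for the others. Multiply by $w(y)$, add over $y$, and use Claims (ii) and (iii):
\[
nK_t(w)\leq\kappa\Lambda\big(\delta n+\delta^{-m-1}\ln n\big).
\]
For $\delta:=(\ln n/n)^{1/(m+2)}$ this gives $K_t(w)\leq\kappa\Lambda\delta$. Since $\Lambda\leq\kappa\ln(e/\beta)\sqrt{\ln n}$, we obtain (\ref{eq:stoch}).
\end{proof}

\subsection{Binwise Calibration}

We can now state the main result.

\begin{theorem}\label{th:main}~

\emph{\textbf{(D)}} There is a deterministic procedure of type FP that is binwise calibrated on $W^\alpha$ for all $\alpha>m$. For every action sequence, every $t$, and every bin $w$ with $n:=n_t(w)\geq3$, it guarantees
\[
\|e_t(w)\|\leq\kappa\sqrt{\frac{\ln\ln n}n}\ \text{ if }w\in W^\alpha,\ \alpha>m,
\qquad
\|e_t(w)\|\leq\kappa\sqrt{\frac{\ln t}n}\ \text{ if }w\in W^m.
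\]
The procedure is continuously calibrated.

\emph{\textbf{(S)}} There is a stochastic procedure of type MM that is binwise calibrated on $W_{\log}$ and satisfies (\ref{eq:stoch}). It is $\varepsilon$-calibrated for all $\varepsilon>0$.

\emph{\textbf{(AD)}} For every $\rho>0$ there is a $\rho$-almost deterministic procedure of type FP with the properties in (S).
\end{theorem}

The three parts yield the continuous, classic, and almost deterministic calibration of Theorem 11 of Foster and Hart (2021), with a growing grid in place of a fixed $\varepsilon$-grid.

\begin{proof}
\textbf{(D)} Apply Proposition \ref{p:det} to the list $W^m,W^{m+1},W^{m+1/2},W^{m+1/3},\dots$. By (\ref{eq:KT}), $E_t(W^{m+1/i})$ is bounded in $t$ for each $i$. Taking $J=\lceil\log_2t\rceil$ gives $E_t(W^m)\leq\kappa\ln t$ for $t\geq3$. Given $\alpha>m$, take $i$ with $m+1/i<\alpha$. Dividing by a fixed constant maps $W^\alpha$ into $W^{m+1/i}$, leaves the errors unchanged, and divides the weights by that constant. Since the bounds are trivial for bounded $n$, both estimates follow.

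In particular, $G_t(w)/t\to0$ uniformly over action sequences for every $w\in W^{m+1}$. Every continuous bin is a uniform limit of positive multiples of such bins, and $\|G_t(w)-G_t(w')\|\leq t\sup|w-w'|$. This gives continuous calibration.

\textbf{(S)} and \textbf{(AD)} Use Proposition \ref{p:grid}. Letting $\beta\to0$ gives binwise calibration. Taking $w=\one$ and $\beta=1/t$ gives $\mathbb E[K_t]\to0$, uniformly over action sequences.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The exponent $1/2$ in (D) cannot be raised. For binary events, Ji and Gu (2026) show that for every procedure and every $t$ a gap of order $\sqrt t$ can be forced in one of the three bins $1$, $c$, and $1-c$.

\emph{(b)} We do not claim that the exponent in (\ref{eq:stoch}) is optimal. For binary events and the single bin $\one$, a better one is known (Dagan et al.\ 2025).

\section{A Simple Procedure for Binary Events}\label{s:binary}

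Let $A=\{0,1\}$ and $C=[0,1]$. The Lipschitz bins are now the borderline class $W^m$, for which Theorem \ref{th:main}(D) needs a weight much larger than $\ln t$. For any fixed tolerance, the following procedure removes the dependence on time. It needs neither fixed points nor minimax.

Fix $\delta\in(0,1/4]$. The procedure keeps a running average $z_t$ of the actions and a step-size function $R_t$ on $[0,1]$, starting from $z_1=1/2$ and $R_1\equiv1$. In period $t$ put $r_t:=R_t(z_t)$, and let $\ell_t$ be the power of $1/2$ with $r_t/2<\ell_t\leq r_t$.
\begin{itemize}
\item \emph{Forecast.} Let $c_t$ be the midpoint of the leftmost closed dyadic subinterval of $[0,1]$ of length $\ell_t$ that contains $z_t$.
\item \emph{Update.} Put
\[
z_{t+1}:=z_t+\delta r_t(a_t-z_t),\qquad R_{t+1}(x):=\min\big\{R_t(x),\ (1-\delta^2)r_t+|x-z_t|\big\}.
\]
\end{itemize}
Thus the steps become smaller wherever the running average has already been.

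\begin{theorem}\label{th:binary}
For every action sequence, every $T$, and every $w\in W^1$ with $n_T(w)>0$, this procedure guarantees
\[
|e_T(w)|\leq\kappa\left(\delta+\frac{\delta^{-6}}{n_T(w)}\right),
\]
where $\kappa$ is an absolute constant.
\end{theorem}

\begin{proof}
The functions $R_t$ are positive, $1$-Lipschitz, and nonincreasing in $t$. Let $I_t$ be the segment between $z_t$ and $z_{t+1}$. We have $|c_t-z_t|\leq r_t/2$. For $x\in I_t$ we have $|x-z_t|\leq\delta r_t$, and so $|R_t(x)-r_t|\leq\delta r_t$. We compare the terms of $G_T(w)$ with the oriented integrals
\[
J_t:=\int_{z_t}^{z_{t+1}}\frac{w(x)}{R_t(x)}\,dx.
\]
Call period $t$ \emph{fine} if $r_t\leq\delta w(z_t)$, and \emph{coarse} otherwise. In a fine period $|c_t-z_t|\leq\delta$, and the values of $w$ at $c_t$ and on $I_t$ are within $\delta w(z_t)$ of $w(z_t)$. Hence
\begin{equation}\label{eq:fine}
|w(c_t)(a_t-c_t)-J_t/\delta|\leq\kappa\delta\,w(c_t)\qquad\text{for fine }t.
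\end{equation}

$\bullet$ \emph{Claim (i).} The sum of $w(c_t)+|J_t|$ over all coarse periods is at most $\kappa\delta^{-5}$.

\emph{Proof.} For $s<t$ we have $r_t\leq(1-\delta^2)r_s+|z_t-z_s|$. If both periods use the same dyadic interval, of length $\ell$, then $|r_t-r_s|+|z_t-z_s|\geq\delta^2\ell$. All the pairs $(z_t,r_t)$ for this interval lie in a square of side $\ell$. So each dyadic interval is used at most $\kappa\delta^{-4}$ times.

In a coarse period, $w\leq4\ell_t/\delta$ at $c_t$ and on $I_t$. Let $c\neq c'$ be forecasts made in coarse periods, with interval lengths $\ell\leq\ell'$. Both are multiples of $\ell/2$, and so $|c-c'|\geq\ell/2$. Thus $w(c)\leq8|c-c'|/\delta$ and $w(c')\leq9|c-c'|/\delta$. Listing the distinct forecasts of any finite set of coarse periods in increasing order shows that their $w$-values add up to at most $1+9/\delta$. Counting repetitions gives at most $\kappa\delta^{-5}$.

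Next, fix $x$ with $w(x)>0$. If $t$ is coarse and $x\in I_t$, then $\ell_t\geq\delta w(x)/4$, $R_t(x)\geq\ell_t/2$, and $|x-c_t|\leq\ell_t$. For each length there are thus at most $\kappa\delta^{-4}$ such periods. Summing a geometric series over the lengths, their terms $w(x)/R_t(x)$ add up to at most $\kappa\delta^{-5}$. Now integrate over $x$.

\medskip
$\bullet$ \emph{Claim (ii).} $\displaystyle\Big|\sum_{t\leq T}J_t\Big|\leq\int_0^1\frac{w(x)}{R_{T+1}(x)}\,dx\leq2+8\delta^2n_T(w)$.

\emph{Proof.} Fix $x\notin\{z_1,\dots,z_{T+1}\}$. The successive crossings of $x$ alternate in direction, and $w(x)/R_t(x)$ is nondecreasing in $t$. An alternating sum of nondecreasing nonnegative terms is at most its last term in absolute value. This gives the first inequality.

For the second, note that $w(x)/R_t(x)\leq2$ as long as $R_t(x)\geq w(x)/2$, which holds for $t=1$. Consider a period with $R_{t+1}(x)<\min\{R_t(x),w(x)/2\}$. Then
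\[
w(x)/2>R_{t+1}(x)=(1-\delta^2)r_t+|x-z_t|\geq r_t/2+|x-z_t|\geq|x-c_t|,
\]
and so $w(x)\leq2w(c_t)$. Also $R_t(x)\leq r_t+|x-z_t|=R_{t+1}(x)+\delta^2r_t$. In this period $w(x)/R_t(x)$ therefore increases by at most
\[
\frac{2w(c_t)\,\delta^2r_t}{(r_t/2+|x-z_t|)^2},
\]
whose integral over $x\in\R$ is $8\delta^2w(c_t)$. Summing over $t\leq T$ proves the claim.

\medskip
By (\ref{eq:fine}) and the two claims, $|G_T(w)|\leq\kappa\big(\delta n_T(w)+\delta^{-6}\big)$.
\end{proof}

\section{The Limits of Binwise Calibration}\label{s:lower}

We now show that the two thresholds in Theorem \ref{th:main} cannot be lowered, the deterministic one when $m\geq2$.

\begin{theorem}\label{th:lower}~

\emph{\textbf{(D)}} Let $m\geq2$ and $0<\alpha<m$, and let $\operatorname{conv}(A)$ have nonempty interior in $\R^m$. For every deterministic procedure there is an action sequence along which some $w\in W^\alpha$ fails.

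\emph{\textbf{(S)}} Let $A$ have at least two elements, and let $\omega$ be a modulus with $\omega(d)\ln(1/d)\to\infty$ as $d\to0$. For every stochastic procedure there is an action sequence under which, almost surely, some $w\in W_\omega$ fails.
\end{theorem}

In particular, no procedure is binwise calibrated on the class of all continuous bins.

\subsection{Deterministic Procedures}

The idea is to draw the forecaster into many small balls, and to keep the errors in each ball pointing one way forever.

\begin{proof}[Proof of Theorem \ref{th:lower}(D)]
Take an open ball $O$ and $q\in(0,1)$ such that $\cB(c;q)\subset\operatorname{conv}(A)$ for all $c\in O$. For every $c\in O$ and every unit vector $u$ there is then an $a\in A$ with $u\cdot(a-c)\geq q$. We say that such an $a$ \emph{answers $c$ in direction $u$}. At each moment finitely many disjoint closed balls in $O$ are \emph{committed}. Each has a direction, and every forecast that falls in it is answered in that direction.

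\medskip
$\bullet$ \emph{Chasing a point.} Let $\cB(p;3h)\subset O$ be disjoint from the committed balls, and put $u_p(c):=(p-c)/\|p-c\|$. There is a continuous unit vector field $u$ on $C\setminus\{p\}$ that equals the committed direction on each committed ball, and equals $u_p$ on $\cB(p;3h)\setminus\{p\}$ and outside $O$.

Indeed, enlarge the committed balls slightly, keeping them disjoint, inside $O$, and away from $\cB(p;3h)$. On the boundary of an enlarged ball, $u_p$ is homotopic to a constant, because it extends to the ball. Since $m\geq2$, the unit sphere is path connected, and so this constant may be taken to be the committed direction. Run the homotopy across the shell between the two balls, and put $u:=u_p$ outside the enlarged balls.

The \emph{chase} of $p$ lasts until a forecast falls in $B(p;h)$. Until then, answer each $c\in O$ in direction $u(c)$, which respects the commitments. After $c\notin O$ play an $a$ with $u_p(c)\cdot(a-c)\geq\|p-c\|\geq h$; one exists because $p\in\operatorname{conv}(A)$.

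Suppose that a chase never ends, and let $c^*\neq p$ be a limit point of the sequence of forecasts. By the continuity of $u$, every forecast of the chase in a small neighborhood of $c^*$ satisfies $u(c^*)\cdot(a_t-c_t)\geq\min\{q,h\}/2$. A smooth bin that is supported in this neighborhood and is positive at $c^*$ then fails. We may thus assume that all chases end.

\medskip
$\bullet$ \emph{The stages.} Play proceeds in infinitely many stages. At the start of a stage, choose an open ball in $O$ that meets no committed ball and contains no past forecast. Inside it choose disjoint balls $\cB(p_i;3h)$, $i=1,\dots,N$, with $Nh^\alpha\geq1$. This is possible for small $h$ because $\alpha<m$. Commit them all, in arbitrary directions, and put $r:=qh/4$. Then do the following for $i=1,\dots,N$ in turn.

\emph{Case 1: Some forecast $x$ has already fallen in $B(p_i;2h)$.} Replace the committed ball $\cB(p_i;3h)$ with $\cB(x;r)$, keeping its direction.

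\emph{Case 2: There has been no such forecast.} Cancel the commitment on $\cB(p_i;3h)$ and chase $p_i$. Let $x$ be the forecast that ends the chase. Before answering it, commit $\cB(x;r)$ in direction $u_{p_i}(x)$, or in any direction if $x=p_i$. An earlier forecast $c_t\in\cB(x;r)$ lies in $B(p_i;2h)$, so it was made during this chase and $\|c_t-p_i\|\geq h$. If there is one, then $x\neq p_i$ and $\|u_{p_i}(c_t)-u_{p_i}(x)\|\leq2r/h=q/2$. Hence $u_{p_i}(x)\cdot(a_t-c_t)\geq q/2$.

In both cases $\cB(x;r)$ stays committed forever.

\medskip
$\bullet$ \emph{The failing bin.} We have obtained disjoint balls $\cB(x_j;r_j)$, with directions $u_j$, such that each $x_j$ is a forecast and $\sum_jr_j^\alpha=\infty$. Every forecast ever made in the $j$th ball satisfies $u_j\cdot(a_t-c_t)\geq q/2$. By the compactness of the sphere there is a unit vector $\bar u$ such that the sum still diverges over $J:=\{j:\|u_j-\bar u\|\leq q/4\}$.

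Let $\psi\geq0$ be infinitely differentiable and supported in the unit ball, with $\psi(0)=1$, and put
\[
w(c):=\varepsilon\sum_{j\in J}r_j^\alpha\,\psi\big((c-x_j)/r_j\big).
\]
The summands have disjoint supports and uniformly bounded H\"older norms of order $\alpha$. Their derivatives of orders less than $\alpha$ tend to $0$ uniformly, since $r_j\to0$. At most two summands matter for any pair of points. Hence $w\in W^\alpha$ for small $\varepsilon>0$. Finally, $n_t(w)\to\infty$, and $\bar u\cdot e_t(w)\geq q/4$ whenever $n_t(w)>0$.
\end{proof}

\subsection{Stochastic Procedures}

Here the actions cannot react to the current forecast, and so we rely on chance. A forecaster who is led across an interval must meet, somewhere in it, a long run of rainy days.

\begin{proof}[Proof of Theorem \ref{th:lower}(S)]
We use only two actions $a^0,a^1$, at distance $\Delta\leq1$ from each other. Put $\xi(c):=(c-a^0)\cdot(a^1-a^0)/\Delta^2$. If $v:\R\to[0,1]$ has modulus $\omega$, then $\Delta\,(v\circ\xi)\in W_\omega$, because $\omega(d/\Delta)\leq\omega(d)/\Delta$. This bin fails whenever $v$ fails for the sequence $(\xi(c_t),\xi(a_t))$. We may thus assume that $a_t\in\{0,1\}$ and that the $c_t$ are real and bounded. Call a forecast \emph{dry} if it is followed by $a_t=0$.

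We draw $a_t=1$ with a probability $p_t\in(1/3,2/3)$ that is determined by the history, independently of the draw of $c_t$. By Fubini's theorem these random draws may be fixed at the end. The strong law for martingales (Williams 1991, Section 12.14) implies that, for a bin $v$ chosen at a stopping time,
\begin{equation}\label{eq:slln}
\frac1{n_t(v)}\sum_{s\leq t}v(c_s)(a_s-p_s)\to0\qquad\text{almost surely on }\{n_t(v)\to\infty\}.
\end{equation}
We apply this to countably many bins only.

To \emph{scan} an open interval $I\subset(1/3,2/3)$, take a dense sequence $q_1,q_2,\dots$ in $I$. In step $i$, use $p_t=q_i$ until there is a new dry forecast within $1/i$ of $q_i$.

\medskip
$\bullet$ \emph{Claim (i).} If a scan is continued forever, then almost surely either the dry forecasts become dense in $I$ or some bin with modulus $\omega$ fails.

\emph{Proof.} If all steps end, the dry forecasts become dense. If step $i$ never ends, then almost surely only finitely many forecasts are within $1/i$ of $q_i$, since each of them ends the step with probability at least $1/3$. One of the two bins $\min\{1,[\pm(c-q_i)-1/(2i)]_+\}$ then has unbounded weight, and it fails by (\ref{eq:slln}). Multiplied by $\omega(1)$, it has modulus $\omega$.

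\medskip
Call an open interval $Q$ \emph{wet} at time $t$ if it contains no dry forecast up to time $t$. Put $v_Q(c):=\omega(\operatorname{dist}(c,\R\setminus Q))$, and call $n_t(v_Q)$ the weight of $Q$.

\medskip
$\bullet$ \emph{Claim (ii).} Suppose that $I$ contains no forecast when its scan starts, and that the scan is continued forever. Almost surely, if the dry forecasts become dense in $I$, then wet subintervals of $I$ of arbitrarily large weight appear.

\emph{Proof.} Condition on the history at the start of the scan, and fix $K>0$. Divide $I$ into $N$ open intervals $P$ of length $\ell=|I|/N$. By the assumption on $\omega$, for all large $N$ we have
\begin{equation}\label{eq:omega}
3^{K/\omega(y)}\leq y^{-1/4}\qquad\text{for all }0<y\leq\ell.
\end{equation}
For each $P$ put
\[
Y_t(P):=\iint_{x,x'\in P,\ x<x'}\ \prod_{s\leq t:\ x<c_s<x'}\frac{a_s}{p_s}\;dx\,dx'.
\]
This process starts at $\ell^2/2$, changes only when $c_t\in P$, and at most triples in one period. Its increment has mean zero given the history and $c_t$. Stop it at the first time that $P$ contains a wet interval of weight greater than $K$.

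Before that time, the dry forecasts cut $P$ into wet intervals $Q$ of weight at most $K$. The integrand vanishes unless $(x,x')$ lies in one of them. Let $y$ be the distance from $(x,x')$ to the complement of this $Q$, which is positive for almost all such pairs. Then $(x,x')$ contains at most $K/\omega(y)$ forecasts, counted with multiplicity, and the integrand is at most $y^{-1/4}$ by (\ref{eq:omega}). Hence
\begin{equation}\label{eq:Y}
Y_t(P)\leq\sum_Q2|Q|\int_0^{|Q|}y^{-1/4}\,dy\leq3\sum_Q|Q|^{7/4}\leq3\ell^{7/4}.
\end{equation}
The stopped process $\widetilde Y_t(P)$ therefore never exceeds $9\ell^{7/4}$. Now consider
\[
Z_t:=\prod_P\left(1-\frac{\widetilde Y_t(P)}{9\ell^{7/4}}\right).
\]
Given $c_t$, at most one factor can change, and so $Z_t$ is a martingale with values in $[0,1]$.

Suppose that the dry forecasts become dense and no wet subinterval of $I$ ever has weight above $K$. Then no process is stopped, and $\sum_Q|Q|^{7/4}\to0$ in (\ref{eq:Y}), so that $Z_t\to1$. The probability of this event is thus at most the initial value of $Z_t$, which is
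\[
(1-\ell^{1/4}/18)^N\leq\exp\big(-|I|^{1/4}N^{3/4}/18\big).
\]
Letting $N\to\infty$ shows that the probability is $0$. Taking $K=1,2,\dots$ proves the claim.

\medskip
$\bullet$ \emph{The failing bin.} Play proceeds in rounds $j=1,2,\dots$. In round $j$ choose an open interval $I_j$ whose closure lies in $(1/3,2/3)$, that contains no past forecast, and that lies at a positive distance to the right of the earlier intervals. Put $V_j:=\sum_{i<j}v_{Q_i}$. Scan $I_j$ until the first time $t_j$ at which some wet $Q_j\subset I_j$ satisfies
\begin{equation}\label{eq:round}
n_{t_j}(v_{Q_j})\geq j+6\,n_{t_j}(V_j).
\end{equation}

Suppose that round $j$ never ends. By Claims (i) and (ii), almost surely either some bin with modulus $\omega$ fails or $n_t(V_j)\to\infty$. In the latter case $V_j$ fails by (\ref{eq:slln}), because throughout the round $p_t-c$ is bounded below by a positive constant on the support of $V_j$.

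Suppose that all rounds end, and put $v:=\sum_jv_{Q_j}$. Like each $V_j$, this function is $\omega$ applied to the distance from a closed set, and so it has modulus $\omega$. At time $t_j$ the later intervals contain no forecasts. Every forecast in $Q_j$ has $a_s-c_s\geq1/3$, and every forecast in the earlier intervals has $a_s-c_s\geq-1$. By (\ref{eq:round}),
\[
n_{t_j}(v)\geq j\qquad\text{and}\qquad e_{t_j}(v)\geq\frac{1/3-1/6}{1+1/6}=\frac17.
\]
Thus $v$ fails.
\end{proof}

\section{The Stochastic Threshold vs.\ the Deterministic Threshold}\label{s:universes}

When gaps are divided by time, deterministic procedures handle all continuous bins, and randomization is needed only for discontinuous ones. When each gap is divided by the weight of its own bin, the dividing lines move, as Table \ref{tab} shows. For example, with three possible outcomes ($m=2$), no deterministic procedure is binwise calibrated on the Lipschitz bins, whereas randomizing within an arbitrarily small radius suffices.

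\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{r||c|c|}
 & \textsc{stochastic} & \textsc{deterministic}\\ \hline\hline
accounts held for & grid points & layers\\ \hline
possible & $\omega(d)=O(1/\ln(1/d))$ & $\alpha>m$\\ \hline
impossible & $\omega(d)\ln(1/d)\to\infty$ & $\alpha<m$, for $m\geq2$\\ \hline
error bound at weight $n$ & $n^{-1/(m+2)}\ln n$ & $\sqrt{\ln\ln n/n}$\\ \hline
\end{tabular}
\caption{Binwise calibration with and without randomization}\label{tab}
\end{table}

Two deterministic cases are not settled here. The first is exact binwise calibration at $\alpha=m$. There, Theorem \ref{th:main}(D) covers the bins whose weight grows faster than $\ln t$, and for binary events Theorem \ref{th:binary} covers all bins up to a prescribed error. The second is $\alpha<1$ in dimension $m=1$, where the proof of Theorem \ref{th:lower}(D) does not apply because the unit sphere is disconnected.

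\section*{References}
\small
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}
\item Arunachaleswaran, E. R., N. Collina, A. Roth, and M. Shi (2025), ``An Elementary Predictor Obtaining $2\sqrt T+1$ Distance to Calibration,'' \emph{SODA}.
\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential Calibration,'' \emph{STOC}.
\item Dawid, A. P. (1982), ``The Well-Calibrated Bayesian,'' \emph{Journal of the American Statistical Association} 77, 605--610.
\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109, 271--293.
\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,'' \emph{Journal of Political Economy} 129, 3447--3490; arXiv:2210.07169.
\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,'' \emph{Biometrika} 85, 379--390.
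\item Gin\'e, E. and V. Koltchinskii (2006), ``Concentration Inequalities and Asymptotic Results for Ratio Type Empirical Processes,'' \emph{Annals of Probability} 34, 1143--1216.
\item Hartman, P. and G. Stampacchia (1966), ``On Some Non-Linear Elliptic Differential-Functional Equations,'' \emph{Acta Mathematica} 115, 271--310.
\item Huang, Z., J. Morgenstern, A. Roth, and C. J. Zhang (2026), ``Instance-Adaptive Online Multicalibration,'' arXiv:2605.09273.
\item Ji, K. and Q. Gu (2026), ``A Matching Lower Bound for Online Smooth Calibration,'' arXiv:2611.16097.
\item Kakade, S. M. and D. P. Foster (2004), ``Deterministic Calibration and Nash Equilibrium,'' \emph{COLT}, 33--48.
\item Kleinberg, R., A. Slivkins, and E. Upfal (2008), ``Multi-Armed Bandits in Metric Spaces,'' \emph{STOC}.
\item Kolmogorov, A. N. and V. M. Tikhomirov (1959), ``$\varepsilon$-Entropy and $\varepsilon$-Capacity of Sets in Function Spaces,'' \emph{Uspekhi Matematicheskikh Nauk} 14(2), 3--86.
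\item Lehrer, E. (2001), ``Any Inspection Is Manipulable,'' \emph{Econometrica} 69, 1333--1347.
\item Mannor, S., J. S. Shamma, and G. Arslan (2007), ``Online Calibrated Forecasts: Memory Efficiency versus Universality for Learning in Games,'' \emph{Machine Learning} 67, 77--115.
\item Noarov, G., R. Ramalingam, A. Roth, and S. Xie (2025), ``High-Dimensional Prediction for Sequential Decision Making,'' \emph{ICML}.
\item Ossiander, M. (1987), ``A Central Limit Theorem under Metric Entropy with $L_2$ Bracketing,'' \emph{Annals of Probability} 15, 897--919.
\item Sandroni, A., R. Smorodinsky, and R. V. Vohra (2003), ``Calibration with Many Checking Rules,'' \emph{Mathematics of Operations Research} 28, 141--153.
\item Vovk, V. (2007), ``Non-Asymptotic Calibration and Resolution,'' \emph{Theoretical Computer Science} 387, 77--89.
\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,'' \emph{AISTATS}.
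\item Williams, D. (1991), \emph{Probability with Martingales}, Cambridge University Press.
\end{list}

\end{document}
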